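# Computing with Continuous-Time Hopfield Nets on Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that continuous-time symmetric Hopfield nets remain capable of general computation when their interconnection graph has no cycles and all their connections are excitatory. More precisely, any convergent network of threshold gates can be simulated by a polynomial-size net of saturated-linear units whose graph is a tree of maximum degree three, with positive edge weights and no self-couplings, provided that each input bit is supplied together with its complement. The simulation takes exponential time and tolerates persistent perturbations of exponentially small size.

Binary Hopfield nets on trees can make only quadratically many energy-decreasing state changes. In contrast, we construct a continuous-time excitatory tree of $O(q)$ units in which one unit oscillates $2^q$ times.

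In terms of complexity classes, polynomial-size excitatory trees with ordinary inputs, exponential running time and exponentially small tolerance compute exactly the monotone functions in PSPACE/poly.

## 1. INTRODUCTION

A continuous-time Hopfield net with symmetric weights descends a Liapunov function [2, 8], so it cannot sustain a periodic motion. Šíma and Orponen [11, 12] showed that such a net can still carry out any convergent computation of a threshold logic network. Their construction is driven by a binary counter that ticks exponentially many times before coming to rest (see also [13]). Each digit of this counter is connected to all lower digits and resets them through strong negative weights. Thus the counter relies on cycles in the interconnection graph, and on inhibition along these cycles.

In this paper we ask whether cycles are needed at all. *Can a Hopfield net whose graph is a tree count, or compute?*

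There are good reasons to expect a negative answer. For binary states, Kaznatcheev, Cohen and Jeavons [9] proved that on a tree with $m$ vertices every sequence of energy-decreasing single-unit changes has length $O(m^2)$. For continuous states, a change of variables makes all edge weights of a tree positive. The net is then a *cooperative* system, and its flow preserves the coordinatewise order. Such systems have no attracting cycles even without symmetry [7], and on a path their oscillations are further restricted by a count of sign changes [15]. Finally, the familiar way to double a frequency without a counter is to fold the signal, as in [17]. This combines the signal with its negative, and so requires two routes between the same pair of units.

We prove that the answer is nevertheless positive, already for trees of maximum degree three without self-couplings. Indeed, within the resource bounds defined in Section 2, excitatory trees compute everything that excitatory nets on arbitrary graphs can compute.

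The main step is a frequency multiplier that needs neither a negation nor a second route. An incoming pulse raises one unit, which afterwards sinks very slowly. While this unit is high, a timer on a side branch rises, and returns a faint copy of its state along the same edge on which it listens. The falling and the rising signal are each monotone, but their sum crosses a fixed level at any prescribed times. Cascading $q$ such stages produces $2^q$ accurately timed pulses. Separate copies of this clock then operate the cells of a tree-shaped memory, and they stay synchronized without communicating.

Several supporting ideas are known. Representing a bit by two complementary signals is standard [4], and moving bits between bistable cells by phased control signals goes back to the parametron [5]. Nonnegative matrices whose graph is a tree, with both directions of every edge present, are diagonally similar to symmetric ones [10]. Computing a monotone function by searching for an accepted input below the given one is a device of monotone complexity theory [6]. The connection between tolerance to perturbations and polynomial space appears in [1].

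Removing inhibition alone is also not new. Arbitrary dynamics can be embedded in a cooperative system on an unstable invariant set, following Smale [14], but this uses a densely connected graph. On general graphs, even finding some equilibrium is CLS-complete, equilibria being the KKT points of a quadratic program over a box [3]. We know of no earlier exponential clock, or general computation, in an autonomous Hopfield net on a tree.

The restriction to trees has a price. Our dimension is polynomial, whereas that of [11] is linear. The internal signals have exponentially small amplitudes, and the running time is exponential even if the simulated computation is short.

Section 2 gives the definitions. Section 3 states the results and describes the construction, which is verified in Section 4. Section 5 works out one clock stage, and Section 6 lists open problems.

## 2. PRELIMINARIES

A *threshold logic network (TLN)* consists of binary threshold gates with integer weights, updated in parallel. Initially $n$ gates hold an input $x\in\{0,1\}^n$ and the others have fixed states. If the network reaches a fixed point on every input, it *computes* the final state $f(x)$ of a designated gate.

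As in [11], a *Hopfield system* of dimension $m$ is given by

$$\frac{dy_p}{ds}=-y_p+\sigma(\xi_p),\qquad \xi_p=\beta_p+\sum_{q=1}^m w_{pq}y_q,\qquad p=1,\dots,m, \tag{1}$$

where $w_{pq}=w_{qp}$ and $\sigma(\xi)=\min\{1,\max\{0,\xi\}\}$. Unit $p$ is *saturated at 0* when $\xi_p\le0$, and *saturated at 1* when $\xi_p\ge1$. The *graph* of the system joins distinct units $p,q$ when $w_{pq}\ne0$. The system is *excitatory* if $w_{pq}\ge0$ for all $p\neq q$. We call it a *positive tree* if

- its graph is a tree of maximum degree at most three,
- all edge weights lie in $(0,2]$, and
- $w_{pp}=0$ for every $p$.

Weights, biases and initial states are rational. The *size* of a system is their total length in bits.

An *$\eta$-trajectory* from $y^0\in[0,1]^m$ is a Lipschitz curve $y(s)$, $s\ge0$, such that $|y_p(0)-y^0_p|\le\eta$ and each equation (1) holds almost everywhere up to an additive error of at most $\eta$. Such a curve stays in $[-\eta,1+\eta]^m$. This notion covers noise as well as sufficiently small errors in the weights.

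For computation, $n$ input units start in the states $x_1,\dots,x_n$, and the others start in fixed states. The system *computes $f$ in time $T$ with tolerance $\eta$* if, for every input $x$ and along every $\eta$-trajectory, a designated output unit is saturated at $f(x)$ at all times $s\ge T$. On the exact trajectory, the state of this unit then converges to $f(x)$. A *polynomial family* has one system for each $n$, with size $\mathrm{poly}(n)$, time $2^{\mathrm{poly}(n)}$ and tolerance $2^{-\mathrm{poly}(n)}$.

PSPACE/poly is the class of sequences $(f_n)$ of Boolean functions computable in polynomial space with polynomial advice. A Boolean function is *monotone* if $x\le x'$ implies $f(x)\le f(x')$. It is *unate* if it becomes monotone after some of its variables are complemented. We write $\bar x$ for the bitwise complement of $x$.

## 3. THE SIMULATION

Our results are the following.

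**THEOREM 1.** *Let a TLN of description length $\ell$ converge on every input $x\in\{0,1\}^n$ and compute $f$. In time $\mathrm{poly}(\ell)$ one can construct a positive tree with $2n$ input units that, on the inputs $(x,\bar x)$, computes $f(x)$ in time $2^{\mathrm{poly}(\ell)}$ with tolerance $2^{-\mathrm{poly}(\ell)}$.*

The next theorem shows that the repetition of the input cannot be avoided in general, and that it is the only thing lost on a tree.

**THEOREM 2.** *For a sequence of functions $f_n:\{0,1\}^n\to\{0,1\}$ the following are equivalent:*

1. *every $f_n$ is monotone, and $(f_n)$ is in PSPACE/poly;*
2. *$(f_n)$ is computed by a polynomial family of positive trees;*
3. *$(f_n)$ is computed by a polynomial family of excitatory Hopfield systems.*

*Polynomial families whose graphs are trees, with weights of arbitrary signs, compute exactly the sequences of unate functions in PSPACE/poly.*

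Both theorems rest on a clock of linear dimension.

**THEOREM 3.** *For every $q\geq 1$ there are a positive tree of dimension $O(q)$ and size $\mathrm{poly}(q)$, an initial state, and $\eta=2^{-\mathrm{poly}(q)}$, such that along every $\eta$-trajectory a designated unit leaves and reenters saturation at least $2^q$ times.*

We first design the clock and the memory in a more flexible model, and then realize that model by a positive tree.

**Schemes.** A *scheme* is a tree in which every vertex $v$ carries a variable $u_v$, an initial value $u_v^0\in[0,1]$, and a *drive*

$$F_v(u)=\varphi_v(u_v)+\sum_{v'\text{ adjacent to }v}\kappa_{vv'}u_{v'},\qquad \kappa_{vv'}\ge0. \tag{2}$$

Here $\varphi_v$ is continuous and piecewise linear, with breakpoints in $[0,1]$, and all data are rational. The couplings need not be symmetric and may vanish in one direction. An *input vertex* has an input bit as its initial value.

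The variables follow their drives but are stopped at 0 and 1. Precisely, a *$\delta$-run* is a locally Lipschitz function $u(t)$, $t\ge0$, with coordinates in $[-\delta,1+\delta]$, such that $|u_v(0)-u_v^0|\le\delta$ and, almost everywhere,

$$\dot u_v\ge F_v(u)-\delta\ \text{ if }u_v\le1,\qquad \dot u_v\le F_v(u)+\delta\ \text{ if }u_v\ge0. \tag{3}$$

Thus a drive of at least $\rho+\delta$, where $\rho>0$, brings $u_v$ up to 1 within time $(1+\delta)/\rho$ and keeps it there. Negative drives act symmetrically. Replacing every $u_v$ by $1-u_v$ gives a scheme with the same couplings, which we call the *mirror image*.

Let $S$ be a finite union of disjoint closed intervals, with indicator function $\chi_S$. A vertex $v$ *shows $S$ within $\tau$* in a $\delta$-run if $|u_v(t)-\chi_S(t)|\le\delta$ whenever $t$ is at distance at least $\tau$ from all endpoints of these intervals.

**The clock stage.** Let $J\subseteq[2,3]$ be a nonempty finite union of disjoint closed intervals with positive lengths and rational endpoints. The stage will answer an input pulse $[t_j,t_j+1]$ with the pattern $t_j+J$.

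Let $D(r)$ be the distance from $r$ to the boundary of $J$, taken positive inside $J$ and negative outside. Put

$$\theta=1-\tfrac12D(1),\qquad P(r)=r-1-\tfrac12\bigl(D(r)-D(1)\bigr)\quad(1\le r\le4),$$

and $P(r)=0$ for $r\le1$. Then $3/2\le\theta\le2$, and $P$ increases on $[1,4]$ with slopes $1/2$ and $3/2$. Moreover,

$$r-P(r)-\theta=\tfrac12D(r)\quad(1\le r\le4),\qquad r-P(r)-\theta\le-\tfrac12\quad(r\le1). \tag{4}$$

For a small rational $\tau>0$, define a step function $\nu_0$ by

$$\nu_0\bigl(1-\tau^2P(r)\bigr)=\tau^2P'(r)\qquad(1<r<4),$$

with $\nu_0=\tau^2/2$ to the right of this range of arguments and $\nu_0=1/\tau$ to its left. Make it continuous by linear interpolation across its jumps, on intervals of total length at most $\tau^3$. The resulting function $\nu$ satisfies $\tau^2/2\le\nu\le1/\tau$.

The stage consists of four vertices $b,h,a,o$, attached to an input $c$ as in Figure 1. We denote a vertex and its variable by the same letter. All four start at 0, and their drives are

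$$\begin{aligned}
F_b&=2c/\tau-\nu(b), &\qquad F_h&=\tau^{-4}\bigl(\tfrac12(b+5\tau^2a)-h\bigr),\\
F_a&=\tfrac15+(2h-1)/\tau, &\qquad F_o&=\tau^{-4}(2h-1-\tau^2\theta).
\end{aligned} \tag{5}$$

```
c ---> b ---> h ---> o
              ⇅
              a
```

*Figure 1: A clock stage. Arrows mark the nonzero couplings.*

Let $r$ be the time since the start of a pulse. The pulse raises $b$ to 1, after which $b$ sinks along $1-\tau^2P(r)$. The vertex $h$ closely follows $(b+5\tau^2a)/2$. The timer $a$ sees $2h\approx1$ and rises as $r/5$. The output $o$ is much more sensitive to $h$ than the timer is, and responds to the sign of $r-P(r)-\theta$. By (4), this sign is positive exactly inside $J$. At $r=4$ the vertex $b$ drops to 0, which resets the timer.

**The memory.** A *loop program* has binary registers, each initialized to a constant or an input bit, and a separate register *out* initialized to 0. Its body is a list of assignments

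$$X_k:=X_i\wedge X_j\qquad\text{or}\qquad X_k:=X_i\vee X_j$$

among the ordinary registers, followed by $\mathit{out}:=\mathit{out}\vee X_1$. The body is executed $2^q$ times, and the result is the final value of *out*.

We store the registers in a tree of *cells*. There is one cell $\mathrm{hub}$, and for each register $i$, including *out*, there is a path $\mathrm{hub}-\mathrm{link}_i-\mathrm{mem}_i$. The cell $\mathrm{mem}_i$ holds the register. The hub and the links are 0 between assignments. Two kinds of instruction are available:

- $\mathrm{reset}(v)$ makes cell $v$ equal to 0;
- $\mathrm{set}_k(v)$, for $k\in\{1,2\}$, makes cell $v$ equal to 1 if at least $k$ neighboring cells are 1, and otherwise leaves it unchanged.

The assignment $X_k:=X_i\vee X_j$ is performed by

$$\begin{gathered}
\mathrm{set}_1(\mathrm{link}_i),\ \mathrm{set}_1(\mathrm{link}_j),\ \mathrm{set}_1(\mathrm{hub}),\ \mathrm{reset}(\mathrm{link}_i),\ \mathrm{reset}(\mathrm{link}_j),\\
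\mathrm{reset}(\mathrm{mem}_k),\ \mathrm{set}_1(\mathrm{link}_k),\ \mathrm{set}_1(\mathrm{mem}_k),\ \mathrm{reset}(\mathrm{link}_k),\ \mathrm{reset}(\mathrm{hub}).
\end{gathered}$$

For a conjunction with $i\ne j$, use $\mathrm{set}_2(\mathrm{hub})$ instead. For the assignment to *out*, take $i=j=1$ and omit the reset of $\mathrm{mem}_{\mathit{out}}$. This last cell is therefore never reset.

Let $d\ge2$ bound the degrees in the tree of cells. Each cell $v$ receives three control signals $e_v^0,e_v^1,e_v^2$, each from a clock of its own. Its drive is $F_v=\Lambda B_v$, where $\Lambda$ is a large constant and

$$B_v=(d+1)u_v+\sum_{\text{cells }v'\text{ adjacent to }v}u_{v'}-d-\tfrac12+d\,e_v^1+(d-1)e_v^2-(d+1)(1-e_v^0). \tag{6}$$

At rest, $e_v^0=1$ and $e_v^1=e_v^2=0$. Raising $e_v^k$ executes $\mathrm{set}_k(v)$, and lowering $e_v^0$ executes $\mathrm{reset}(v)$. All couplings in (6) are nonnegative. Since no clock is shared, the whole scheme is a tree.

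**The realization.** Let a scheme and a number $0<\delta\le1/8$ be given. Choose $M\ge(1+\max|F_v|)/\delta$, where the maximum is over all $v$ and all $u$ with coordinates in $[-1,2]$. We enforce the stops at 0 and 1 by passing to

$$\widehat F_v(u)=F_v(u)+M\bigl(\sigma(u_v)-u_v\bigr). \tag{7}$$

The part of $\widehat F_v$ that depends on $u_v$ can be written as $A_vu_v+A'_v$ plus a nonnegative combination of *hinges*

$$G(u_v)=\max\{u_v-u_*,0\}\qquad\text{or}\qquad G(u_v)=\min\{u_v-u_*,0\}.$$

The first kind accounts for an increase of slope at $u_*$, and the second for a decrease. Hinges with coefficient zero may be added at will.

Give $v$ one *port* for each neighbor and each hinge, and one more if it is an input vertex or the designated output vertex. We may assume that there are at least two ports. Replace $v$ by a path of units, called its *rod*, with one unit per port. Each unit $p$ of the rod has exactly one neighbor $p^*$ outside the rod. According to the port, $p^*$ is the matching unit of a neighboring rod, a leaf representing a hinge, an input leaf, or the output unit $z$. The unit $z$ has one further neighbor, a leaf $\tilde z$. The resulting graph is a tree of maximum degree at most three.

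Let $\Pi$ be the transition matrix of the walk on the rod that moves inward from either end, and moves left or right with probabilities $9/25$ and $16/25$ elsewhere. These numbers are chosen because they are squares. Let $\pi$ be the stationary distribution of $\Pi$.

Let $\varepsilon$ be a small power of $1/4$. In suitably scaled variables, the rod units and the hinge leaves will obey

$$\frac{dU_p}{ds}=-U_p+(1+\varepsilon A_v)\sum_{p'\text{ in the rod}}\Pi_{pp'}U_{p'}+\varepsilon A'_v+Q_p, \tag{8}$$

$$\frac{dU_{p^*}}{ds}=-U_{p^*}+G(U_p). \tag{9}$$

The term $Q_p$ depends on the port.

- At a neighbor or hinge port, $Q_p=\varepsilon\hat\kappa_pU_{p^*}$. If $\kappa$ is the coefficient of the corresponding term of $\widehat F_v$, then $\hat\kappa_p$ is a *positive* rational square within $\varepsilon$ of $\kappa/\pi_p$.
- At an input port, $Q_p=y_{p^*}/\pi_p$.
- At the output port, $Q_p=\varepsilon^2y_z$.

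For adjacent rod or hinge units $p,p'$, let $W_{pp'}>0$ be the coefficient of $U_{p'}$ in the equation for $U_p$. In (9) this is the coefficient 1 inside $G$. Every ratio $W_{pp'}/W_{p'p}$ is a rational square. Because the graph is a tree, we can choose rational amplitudes $0<\alpha_p\le\varepsilon$, one edge at a time, so that

$$\alpha_p^2W_{pp'}=\alpha_{p'}^2W_{p'p}.$$

Now put

$$y_p=\omega_p+\alpha_pU_p,\qquad w_{pp'}=\alpha_pW_{pp'}/\alpha_{p'}=\sqrt{W_{pp'}W_{p'p}}. \tag{10}$$

The offset $\omega_p$ is $1/2$ for a rod unit, 0 for a max-hinge, and 1 for a min-hinge. The weights (10) are symmetric. Choose the bias of a rod unit so that $(\xi_p-\omega_p)/\alpha_p$ is the right side of (8) without the term $-U_p$. For a hinge leaf, let the corresponding quantity be $U_p-u_*$, where $p$ is its rod unit. Then (1) coincides with (8) and (9) as long as these quantities, multiplied by their amplitudes, are below $1/2$ in absolute value.

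An input leaf at port $p$ has edge weight $\alpha_p/\pi_p$ and bias $-1$. The output unit $z$ at port $p$ has edge weight $\varepsilon^2\alpha_p$, and $w_{z\tilde z}=2$. The biases of $z$ and $\tilde z$ are chosen so that

$$\xi_z=2y_{\tilde z}+\lambda\bigl(U_p-\tfrac12\bigr),\qquad \xi_{\tilde z}=2y_z,\qquad \lambda=\varepsilon^2\alpha_p^2. \tag{11}$$

The rod of $v$ starts at $U_p=u_v^0$, except that the rods of input vertices start at 0. Hinge leaves start at $U=0$, and $y_z=y_{\tilde z}=0$. Only the initial states of the input leaves depend on the input.

## 4. FORMAL VERIFICATION

Lemma 1 analyzes one stage, and Lemma 2 cascades the stages. Lemma 3 verifies the memory, and Lemma 4 the realization. The theorems are proved at the end of the section.

**LEMMA 1.** *There are an integer $C_0\ge1$ and a rational $0<\tau_0\le1/20$, both independent of $J$, with the following property. Let $\tau\le\tau_0$ and $\delta\le\tau^4$. Suppose that in a $\delta$-run the input $c$ of the stage (5) shows $\bigcup_j[t_j,t_j+1]$ within $\tau$, where $t_1\ge0$ and $t_{j+1}\ge t_j+6$. Then $o$ shows $\bigcup_j(t_j+J)$ within $C_0\tau$.*

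PROOF. All constants in this proof are absolute, and $\tau_0$ is taken sufficiently small.

*The vertex $h$.* By (3) and (5), $\sigma(b)$ and $\sigma(a)$ are Lipschitz with constant $O(1/\tau)$. Hence so is

$$g=\tfrac12\bigl(\sigma(b)+5\tau^2\sigma(a)\bigr)\in[0,1].$$

When $h>g$ we have $h\ge0$, so the derivative of $h-g$ is at most $-\tau^{-4}(h-g)+O(1/\tau)$. When $h<g$ we have $h\le1$, and the symmetric estimate holds. Initially $|h-g|=O(\delta)$. Therefore, at all times,

$$2h=b+5\tau^2a+O(\tau^3). \tag{12}$$

*Between the pulses.* While $c\le\delta$ we have $F_b\le2\delta/\tau-\tau^2/2<-\delta$, so the condition $b\le\delta$ persists. While $b\le\delta$, equation (12) gives $F_a\le-1/(2\tau)$, so the condition $a\le\delta$ persists too.

Fix a pulse, put $r=t-t_j$, and consider the window $-\tau\le r\le5$, cut off at $t=0$ if necessary. Assume inductively that $a,b\le\delta$ at its start. We shall see that this also holds at its end, and hence until the next window.

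*The vertex $b$.* For $\tau\le r\le1-\tau$ we have $F_b\ge(1-2\delta)/\tau$. Thus $b\ge1$ for $3\tau\le r\le1-\tau$. To follow the descent, define

$$\Theta(b)=\int_b^1\frac{du}{\nu(u)}.$$

Replacing $\nu$ by $\nu_0$ changes this integral by at most $\tau^3\cdot2/\tau^2=2\tau$. Consequently,

$$\bigl|\Theta\bigl(1-\tau^2P(r)\bigr)-(r-1)\bigr|\le2\tau\quad(1\le r\le4),\qquad \Theta(0)=3+O(\tau). \tag{13}$$

We have $\delta/\tau\le\tau^3$ and $\nu\ge\tau^2/2$. Hence (3) shows that $\Theta(b)$ grows at rate at most $1+O(\tau)$ whenever $b\le1$. For $r\ge1+\tau$ it grows at rate at least $1-O(\tau)$ whenever $b\ge0$. Also $\Theta(1+\delta)=-O(\tau^2)$. It follows that for $1\le r\le5$,

$$\min\{\Theta(0),\,r-1-O(\tau)\}\le\Theta(b)\le r-1+O(\tau).$$

Combine this with (13), recalling that $P$ is $3/2$-Lipschitz and that $b$ decreases while positive for $r\geq 1+\tau$. For a sufficiently large constant $C_1$ we obtain

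$$\begin{aligned}
b&=1-\tau^2P(r)+O(\tau^3) &&\text{for } 3\tau\le r\le4-C_1\tau,\\
b&\le1-\tau^2P(4)+O(\tau^3) &&\text{for } 4-C_1\tau\le r\le4+C_1\tau,\\
b&\le0 &&\text{for } 4+C_1\tau\le r\le5.
\end{aligned} \tag{14}$$

*The vertex $a$.* By (12), $2h-1\le O(\tau^2)$ at all times, so $F_a\le1/5+O(\tau)$. On the first interval in (14) we have $|2h-1|=O(\tau^2)$, so $F_a=1/5+O(\tau)$. Hence

$$5a\le r+O(\tau)\ \text{ throughout the window},\qquad 5a=r+O(\tau)\ \text{ for }3\tau\le r\le4-C_1\tau. \tag{15}$$

On the last interval in (14) we have $F_a\le-1/(2\tau)$, so $a\le0$ at $r=5$. This closes the induction.

*The vertex $o$.* Write $F_o=\tau^{-2}Z$. By (12),

$$Z=(b-1)/\tau^2+5a-\theta+O(\tau).$$

Equations (4), (14) and (15) give $Z=D(r)/2+O(\tau)$ for $1\le r\le4-C_1\tau$. They also give $Z\le-1/2+O(\tau)$ for $r\le1$ and for $|r-4|\le C_1\tau$; here we use $b\leq 1+\delta$ for $r\le 3\tau$, and $D(4)\le-1$. At all remaining times $b\le\delta$, and so $Z\le-1$.

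Thus, for some constant $C_2$, at distance at least $C_2\tau$ from the endpoints of $\bigcup_j(t_j+J)$ we have $F_o\ge1/\tau$ inside this set and $F_o\le-1/\tau$ outside it. Such a drive brings $o$ to the correct value within time $2\tau$ and holds it there. The initial value of $o$ is already correct. Any integer $C_0\ge C_2+2$ will do. □

**LEMMA 2.** *Let $q\ge1$ and $L=7^{-q}$. There are times $0\le t_1<\dots<t_{2^q}$, depending only on $q$, with $t_{j+1}-t_j\ge6L$ and $t_j+3L<7/2$, such that the following holds. For every pattern $J$ with $k$ intervals and every rational $0<\rho\le1/4$, one can construct a scheme in which a designated vertex shows $\bigcup_j(t_j+LJ)$ within $\rho L$ in every $\delta$-run with $\delta\le\rho^42^{-O(q)}$. The scheme has $O(q)$ vertices and $O(q+k)$ breakpoints. Its construction takes time polynomial in $q$ and the lengths of $J$ and $\rho$.*

PROOF. Put $\tau_1=\tau_0\rho(7C_0)^{-q-1}$ and let $\delta\le\tau_1^4$.

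A first pulse is produced by two vertices $g,c$, both starting at 1, with

$$F_g=-\tfrac12,\qquad F_c=\tau_1^{-3}\bigl(g-\tfrac12\bigr).$$

By (3), $g(t)$ is within $3\delta$ of $\max\{0,1-t/2\}$. Hence $F_c\ge\tau_1^{-2}/5$ for $t\le1-\tau_1/2$, and $F_c\le-\tau_1^{-2}/5$ for $t\ge1+\tau_1/2$. So $c$ shows $[0,1]$ within $\tau_1$.

If the four drives of a stage are divided by $L'\le1$, then Lemma 1 applies with $L'$ as the unit of time. Indeed, this change of time turns a $\delta$-run into a $\delta$-run of (5). Attach $q$ stages in series, all with the pattern

$$J_2=[2,\tfrac{15}7]\cup[\tfrac{20}7,3].$$

The $i$th stage uses the time unit $7^{-(i-1)}$ and the parameter $\tau_i=(7C_0)^{i-1}\tau_1$. It replaces each pulse by two pulses of one seventh the width, and consecutive starting times remain at least six widths apart. Measured in the new width, its timing error is $7C_0\tau_i=\tau_{i+1}$. Thus Lemma 1 applies to every stage in turn.

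Finally attach a stage with pattern $J$, time unit $L$ and parameter $\tau_{q+1}$. Its timing error is $C_0\tau_{q+1}L\le\rho L$. Also $t_j+3L\le3\sum_{i=0}^q7^{-i}<7/2$. □

**LEMMA 3.** *From a loop program one can construct, in time polynomial in its length and in $q$, a scheme and a rational $0<\delta\le1/8$ with the following property. In every $\delta$-run, if the result of the program is 0, then $\mathrm{mem}_{\mathit{out}}\le\delta$ at all times. If the result is 1, then $\mathrm{mem}_{\mathit{out}}\ge1-\delta$ for all $t\ge4$.*

PROOF. Let the body translate into $K$ instructions. Assign to the $i$th instruction the slot

$$\Bigl[\,2+\frac{2i-1}{2K},\ 2+\frac{i}{K}\,\Bigr].$$

For each cell and each of its three instructions, let $J$ be the union of the slots in which that instruction occurs. Generate the control signal by Lemma 2 with $\rho=1/(8K)$, taking the mirror image for a reset signal. If $J$ is empty, use the constant rest value instead. The cells have zero coupling back to the clocks, so Lemma 2 applies inside the complete scheme. Put $\Lambda=32K/L$, and take $\delta\le1/(48d)$ small enough for Lemma 2.

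All clocks have the same times $t_j$. The actual slots have length $L/(2K)$ and remain disjoint when enlarged by $\rho L$ at each end. Outside its enlarged slots, a control signal is within $\delta$ of its rest value. On the middle half of each of its slots, it is within $\delta$ of its active value.

Say that a cell *holds* a bit if it is within $\delta$ of that bit. Errors of size $\delta$ in the variables change (6) by at most $6d\delta\le1/8$. Put $\mu=1/(8(d+1))>\delta$. If the three signals of $v$ are at rest, then, whatever the values of the neighboring cells,

$$B_v\le-\tfrac14\ \text{ for }u_v\le\mu,\qquad B_v\ge\tfrac14\ \text{ for }u_v\ge1-\mu. \tag{16}$$

By (3), such a cell continues to hold its bit. Thus during an enlarged slot only the addressed cell $v$ can change. Let $N$ be the number of its neighbors that hold 1.

Consider $\mathrm{set}_k(v)$. With $u_v=0$ and the signal fully active, (6) equals $N-k+1/2$. The second inequality in (16) holds for every value of the signal, so a cell holding 1 keeps it. If $N<k$, the first inequality also holds for every value of the signal, so a cell holding 0 keeps it. If $N\ge k$, then $B_v\ge1/4$ for all values of $u_v$ on the middle half of the slot. This part has length $L/(4K)$ and the drive is at least $8K/L$. Hence $u_v$ reaches 1, and it holds this value afterwards.

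For $\mathrm{reset}(v)$, we have $B_v\le-1/4$ for all values of $u_v$ on the middle half of the slot. The first inequality in (16) holds for every value of the signal. So $u_v$ reaches 0 and holds it.

By induction over the slots, the cells execute the body $2^q$ times and finish before time 4. A cell holds its bit throughout every instruction that does not change that bit. Since $\mathrm{mem}_{\mathit{out}}$ is never reset, the claim follows. □

**LEMMA 4.** *Given a scheme and a rational $0<\delta\le1/8$, the realization can be carried out in time polynomial in their description length $\ell$. It yields a positive tree whose dimension is linear in the number of vertices and hinges. Put*

$$s_1=\varepsilon^{-1/2},\qquad \eta=\varepsilon^2\min_p\alpha_p^2/100.$$

1. *For every $\eta$-trajectory there is a $\delta$-run $u$ such that $|U_p(s_1+t/\varepsilon)-u_v(t)|\le\delta$ for all $t\ge0$ and all units $p$ in the rod of $v$.*
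2. *Suppose that the output vertex $v$ has the fixed initial value 0. If $u_v\le\delta$ at all times, then $z$ is always saturated at 0. If $u_v\ge1-\delta$ for $t\ge4$, then $z$ is saturated at 1 from some time $T\le2^{\mathrm{poly}(\ell)}$ on, where $T$ is independent of the trajectory.*

PROOF. In this proof $C$ denotes quantities bounded by $2^{\mathrm{poly}(\ell)}$ that do not depend on $\varepsilon$, the input, or the trajectory. Choose $\varepsilon=2^{-\mathrm{poly}(\ell)}$ small enough relative to these quantities and to $\delta$.

Up to a common factor, each amplitude is a product of at most $m$ rationals of polynomial length. Thus the system has polynomial size and $\eta\ge2^{-\mathrm{poly}(\ell)}$. For small $\varepsilon$, all edge weights lie in $(0,2]$. There are no self-couplings, because $\Pi$ has zero diagonal. So the system is a positive tree.

1\. An input leaf has edge weight at most $1/2$ and bias $-1$, so it is always saturated at 0. Its state is within $\eta$ of $x_ie^{-s}$.

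Let $R=4+\max_p1/\pi_p$, and consider the maximal initial time interval on which all rod variables satisfy $|U_p|\le R$. On this interval the hinge variables are bounded by $R+2$. Since $\alpha_p\le\varepsilon$, equations (8) and (9) hold, with errors at most $\eta/\alpha_p\le\varepsilon^2$. Each rod therefore satisfies

$$\frac{dU}{ds}=(\Pi-I)U+\frac{x_ie^{-s}}{\pi_p}\,\mathbf e_p+O(C\varepsilon), \tag{17}$$

where $\mathbf e_p$ is a coordinate vector, and the middle term is present only if the rod has an input port $p$.

The matrices $e^{(\Pi-I)s}$ are stochastic. Hence, for $s\le s_1$, the vector $U$ is within $C\sqrt\varepsilon$ of the solution of (17) without its error term. That solution has coordinates in $[0,\max_p1/\pi_p]$. In particular, our interval extends beyond $s_1$.

Define the mean $\bar u_v=\sum_p\pi_pU_p$ over the rod of $v$. Since $\pi\Pi=\pi$, equation (17) gives

$$\bar u_v(s_1)=u_v^0+O(C\sqrt\varepsilon),\qquad \Bigl|\frac{d\bar u_v}{ds}\Bigr|\le C(\varepsilon+e^{-s}). \tag{18}$$

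For an input vertex, the first equality uses $\int_0^\infty x_ie^{-s}ds=x_i$.

The walk $\Pi$ is reversible. On a rod with $k$ units, the variance of $U$ under $\pi$ is at most $k\sum(U_p-U_{p'})^2$, where the sum is over the edges. The Dirichlet form of $\Pi$ is the same sum with weights $\pi_p\Pi_{pp'}$. Thus the spectral gap of $I-\Pi$ is at least $\min\pi_p\Pi_{pp'}/k\ge1/C$.

Let $\gamma\in[1/C,1/2]$ be a lower bound on all these gaps. Projecting (17) orthogonally to the constants, and then using (9) and (18), gives

$$|U_p-\bar u_v|\le C(\varepsilon+e^{-\gamma s}),\qquad |U_{p^*}-G(\bar u_v)|\le C(\varepsilon+e^{-\gamma s}) \tag{19}$$

for every unit $p$ of the rod and every hinge leaf $p^*$ attached to it. For $s\ge s_1$ both bounds are at most $C\varepsilon$.

Now average (8) with the weights $\pi_p$, substitute (19), and put $t=\varepsilon(s-s_1)$. The input term is $O(C\varepsilon^2)$ after time $s_1$. We obtain

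$$\frac{d\bar u_v}{dt}=\widehat F_v(\bar u)+O(C\varepsilon). \tag{20}$$

Our choice of $\varepsilon$ makes the errors in (20), in the first part of (18), and in (19) for $s\geq s_1$ smaller than $\delta$.

By the choice of $M$, the right side of (20) is negative when $\bar u_v\ge1+\delta$ and positive when $\bar u_v\le-\delta$, provided that all coordinates lie in $[-1,2]$. So $\bar u$ stays in $[-\delta,1+\delta]$. By (19), the rod variables then stay strictly below $R$ in absolute value, and our maximal interval is all of $[0,\infty)$.

The term added in (7) is nonnegative for $\bar u_v\le1$ and nonpositive for $\bar u_v\ge0$. Hence (20) implies (3), and $\bar u$ is the required $\delta$-run.

2\. Let $p$ be the output port, and note that $\eta\le\lambda/100$.

In the first case $U_p\le1/4$ at all times: for $s\le s_1$ by the estimate after (17), and later by part 1. As long as $\xi_z<0$, we have $y_z\le\eta$ and hence $y_{\tilde z}\le3\eta$. By (11), this gives $\xi_z\le6\eta-\lambda/4<0$. So $z$ never leaves saturation.

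In the second case $U_p\ge3/4$ for $s\ge s_1+4/\varepsilon$, and then $\xi_z\ge\lambda/4-2\eta$. One time unit later $y_z\ge\lambda/8$, and after another also $y_{\tilde z}\ge\lambda/8$. From then on $Y=\min\{y_z,y_{\tilde z}\}$ satisfies

$$\frac{dY}{ds}\ge\sigma(2Y)-Y-\eta\ge\frac{\lambda}{10}\qquad\text{whenever }\ \frac\lambda8\le Y\le\frac34.$$

Thus $Y\ge3/4$, and so $\xi_z\ge1$, at all times after $T=s_1+4/\varepsilon+2+8/\lambda$. □

Together, Lemmas 3 and 4 turn any loop program into a positive tree that computes its result, with polynomial size, exponential time and exponentially small tolerance.

PROOF OF THEOREM 1. Let the TLN have $k$ gates. Its next state is computed by a Boolean circuit of polynomial size. So is the predicate "the current state is a fixed point in which the output gate is 1". Store every bit together with its complement. By De Morgan's laws, both circuits become lists of conjunctions and disjunctions.

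The body of the loop program writes the predicate into $X_1$ and replaces the stored state by the next one. Each register starts with a constant or with one bit of $(x,\bar x)$. A convergent computation reaches its fixed point in fewer than $2^k$ steps. Hence with $q=k$ the result is $f(x)$. □

PROOF OF THEOREM 2. *1 implies 2.* Consider a polynomial-space machine, with the advice built in, that runs through all $x'\in\{0,1\}^n$ and computes $f_n(x')$. It keeps $x'$ in fixed positions. It raises a flag $E$ for one step whenever $f_n(x')=1$, and at no other time. Its configurations have $q=\mathrm{poly}(n)$ bits, and one step is computed by a circuit of polynomial size.

Simulate this machine as in the previous proof. Its configurations do not depend on $x$, so their complements are available. In each round also compute

$$X_1:=E\wedge\bigwedge_{i=1}^n\bigl(\bar x'_i\vee x_i\bigr).$$

The result is 1 exactly when $f_n(x')=1$ for some $x'\le x$. By monotonicity, this is $f_n(x)$.

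*2 implies 3* by definition.

*3 implies 1.* For an excitatory system and a sufficiently small step $\zeta$, the Euler map

$$y\mapsto y+\zeta\bigl(\sigma(\xi)-y\bigr)$$

is nondecreasing in every coordinate. Letting $\zeta\to0$ shows that the exact flow preserves order. Since the output state converges to $f_n(x)$, the function $f_n$ is monotone.

For the space bound, take the description of the system as advice. Run Euler's method with a step $\zeta\le 1$ that is a power of $1/2$, rounding all states to multiples of $\zeta^2$. The iterates stay in the cube. The polygon through them is an $\eta$-trajectory as soon as

$$\Bigl(3+2\max_p\sum_q|w_{pq}|\Bigr)\zeta\le\eta.$$

Thus $\zeta=2^{-\mathrm{poly}(n)}$ suffices. We follow the polygon until time $T$ and evaluate the excitation of the output unit. The current state and a step counter occupy polynomial space. This argument does not use the signs of the weights.

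*Arbitrary signs.* Since $1-\sigma(\xi)=\sigma(1-\xi)$, replacing $y_p$ by $1-y_p$ yields a Hopfield system in which the edges at $p$ have reversed signs. It preserves $\eta$-trajectories. Working outward from the output unit, we can make every edge of a tree positive in this way. This complements some inputs but not the output, so the computed function is unate.

Conversely, for a sequence of unate functions in PSPACE/poly, add the list of complemented variables to the advice. Apply the implication from 1 to 2, and make the above replacement at the corresponding input leaves. □

PROOF OF THEOREM 3. Use Lemma 2 with $J=[2,3]$ and $\rho=1/4$. At the designated vertex $o$, add the hinge $\max\{o-1/2,0\}$ with coefficient zero, and apply Lemma 4. There are $O(q)$ vertices and hinges. The excitation of the added hinge leaf is a small positive multiple of $U_p-1/2$, where $p$ lies in the rod of $o$. Hence the leaf is unsaturated in the middle of each of the $2^q$ pulses, and saturated at 0 before, between and after them. □

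All these constructions run in polynomial time. Applying them to a polynomial-space machine with a fixed input word also shows that it is PSPACE-hard to decide whether a given unit of a positive tree, started in a given state, converges to 0 or to 1.

## 5. AN EXAMPLE

We illustrate the doubling stage with the pattern $J_2=[2,15/7]\cup[20/7,3]$. Here $D(1)=-1$ and $\theta=3/2$. The table lists the limiting values as $\tau\to0$, calculated from (4). Between consecutive columns, all rows are linear in $r$.

| time $r$ | $1$ | $29/14$ | $5/2$ | $41/14$ | $4$ |
|---|---|---|---|---|---|
| rise of the timer, $5a$ | $1$ | $58/28$ | $70/28$ | $82/28$ | $4$ |
| fall of $b$, $(1-b)/\tau^2$ | $0$ | $15/28$ | $33/28$ | $39/28$ | $3$ |
| difference minus $\theta$, $Z$ | $-1/2$ | $1/28$ | $-5/28$ | $1/28$ | $-1/2$ |

The first two rows are increasing, so neither $a$ nor $b$ changes direction during this period. The last row changes sign at $2$, $15/7$, $20/7$ and $3$, and the output $o$ emits two pulses. A second stage, running seven times faster, turns them into four pulses of width $1/49$. These start at the times $112/49$, $118/49$, $154/49$ and $160/49$.

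## 6. CONCLUSIONS AND OPEN PROBLEMS

We have shown that, with polynomial size, exponential time and exponentially small tolerance, the only limitation of a Hopfield net on a tree is the one imposed by order preservation. It disappears when each input bit is supplied together with its complement. The clock behind this result has no counterpart in binary nets with sequential updates, whose energy can decrease only quadratically often on the same graphs.

The degree bound leaves one case open, namely paths. Our stage needs a side branch for the timer, and the realization needs leaves for the hinges. Is the number of saturation changes on a path of $m$ units bounded by a polynomial in $m$? If so, degree three would be the exact threshold for exponential clocks. At the other extreme, we do not know whether a star, or any tree with a single branching vertex, can perform general computation.

Finally, our memory uses separate clocks for every cell. It would be interesting to know whether one clock can serve a whole tree, and whether the linear dimension of [11] can be attained in this way.

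## 7. REFERENCES

[1] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *Proceedings of the 16th IEEE Symposium on Logic in Computer Science*, pages 269–278, 2001.

[2] M. A. Cohen and S. Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics*, 13:815–826, 1983.

[3] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738, 2023.

[4] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 9(2):25–29, 1977.

[5] E. Goto. The parametron, a digital computing element which utilizes parametric oscillation. *Proceedings of the IRE*, 47:1304–1316, 1959.

[6] M. Grigni and M. Sipser. Monotone complexity. In M. S. Paterson, editor, *Boolean Function Complexity*, pages 57–75. Cambridge University Press, 1992.

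[7] M. W. Hirsch. Convergent activation dynamics in continuous time networks. *Neural Networks*, 2:331–349, 1989.

[8] J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences*, 81:3088–3092, 1984.

[9] A. Kaznatcheev, D. A. Cohen, and P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69:1077–1102, 2020.

[10] S. V. Parter and J. W. T. Youngs. The symmetrization of matrices by diagonal matrices. *Journal of Mathematical Analysis and Applications*, 4:102–110, 1962.

[11] J. Šíma and P. Orponen. Computing with continuous-time Liapunov systems. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, pages 722–731, 2001.

[12] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15:693–733, 2003.

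[13] J. Šíma and P. Orponen. Exponential transients in continuous-time Liapunov systems. *Theoretical Computer Science*, 306:353–372, 2003.

[14] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3:5–7, 1976.

[15] J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. *SIAM Journal on Mathematical Analysis*, 15:530–534, 1984.

[16] H. L. Smith. *Monotone Dynamical Systems*. American Mathematical Society, Providence, RI, 1995. (General background on cooperative systems.)

[17] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, pages 1517–1539, 2016.
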